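\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[a4paper,margin=1.2in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{Kleitman}{Kleitman's inequality}
\newtheorem*{GL}{The asymptotic Gotsman--Linial inequality}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\norm#1{\left\| #1 \right\|}
\def\hs#1{\left\| #1 \right\|_{\mathrm{HS}}}
\def\Tr#1{\mathrm{Tr}\left( #1 \right)}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{A dimension-free Littlewood--Offord theorem\\ for singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let each of the matrices $M_1,\ldots,M_n$ have at least $r$ singular values greater than $1$, and let $M_0$ be arbitrary. We show that the random signed sum
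$$M_0+\varepsilon_1M_1+\cdots+\varepsilon_nM_n$$
has more than $\left(\frac12-\eta\right)r$ singular values greater than $1$, except with probability at most $\frac{16}{\eta\sqrt n}$. The bound involves neither the dimension nor the norms of the matrices. The fraction $\frac12$ and the rate $n^{-\frac12}$ are both optimal. We extend the result to sums of arbitrary independent random matrices and to matrix polynomials. For the exact rank, we show that the critical fraction is $1-\frac1q$ when the coefficients take $q$ values.

The main tool is a bound on the average sensitivity of the inertia. If an $m\times m$ self-adjoint matrix is a function of degree $d$ of $n$ independent variables, then its number of positive eigenvalues has average sensitivity at most $4dm\sqrt n$. This is an optimal matrix version of the recently proved asymptotic Gotsman--Linial conjecture.
\end{abstract}

\section{Introduction}

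Littlewood--Offord theory studies how unlikely a sum of independent terms is to be small. In this paper the terms are matrices, and being small means having few large singular values. Matrices are complex and may be rectangular. We write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of $M$, continued by zeros, and $\varepsilon_1,\varepsilon_2,\ldots$ for independent uniform signs.

\subsection{Singular values of matrix with Bernoulli coefficients}

Sharpening a lemma of Littlewood and Offord \cite{LO}, Erd\H{o}s \cite{Erdos} found the optimal small-ball bound for signed sums of real numbers. Kleitman showed that the same bound holds for vectors; see \cite{Bollobas} for the formulation in a general norm.

\begin{Kleitman}\cite{Kleitman}
Let $t\ge0$, and let $a_0,a_1,\ldots,a_n$ be vectors in a normed space with $\norm{a_i}>t$ for $1\le i\le n$. Then
$$\P\left(\norm{a_0+\sum_{i=1}^n\varepsilon_ia_i}\le t\right)\le2^{-n}\binom{n}{\lfloor n/2\rfloor}\le\frac1{\sqrt n}.$$
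\end{Kleitman}

For matrices, this is an anti-concentration inequality for $\sigma_1$. At the other end of the spectrum, Nie \cite{Nie} obtained a polynomial lower bound on the minimum singular value of an $m\times m$ matrix $M=M_0+\sum_ig_iM_i$ with Gaussian coefficients, and interpreted his inequality as a Gaussian matrix analogue of the Littlewood--Offord theorem. Besides a bound on the norm, he assumes a global small-ball condition, which says that no bilinear form $x^*My$ concentrates near zero. The literal analogue of the hypothesis of Erd\H{o}s would instead be $\sigma_m(M_i)>t$. An example in \cite[Section 1.2]{Nie} shows that this does not suffice: there $M_1$ is a permutation matrix, and yet $\sigma_m(M_0+gM_1)$ is exponentially small.

Only one singular value is small in that example. This suggests a question which we have not found in the literature. \emph{If the coefficient matrices have large singular values, which singular values of their signed sum obey the $n^{-\frac12}$ law, uniformly in the dimension?} Our first theorem says that the upper half do.

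\begin{theorem}\label{main-1}
Let $t\ge0$, and let $k,r$ be positive integers with $r>2(k-1)$. Let $M_0,M_1,\ldots,M_n$ be deterministic matrices of the same size, with $\sigma_r(M_i)>t$ for $1\le i\le n$. Then
$$\P\left(\sigma_k\left(M_0+\sum_{i=1}^n\varepsilon_iM_i\right)\le t\right)\le\frac{r}{r-2(k-1)}\cdot\frac{32}{\sqrt n}.$$
\end{theorem}

The case $k=r=1$ is Kleitman's inequality for the operator norm, up to the constant. The case $t=0$ is a Littlewood--Offord theorem in the rank metric. The statement in the abstract is the case $k-1=\left\lfloor\left(\frac12-\eta\right)r\right\rfloor$.

The following examples show in what sense Theorem \ref{main-1} is optimal.
\begin{enumerate}
\item \emph{The rate.} If $n$ is even, $M_0=0$ and $M_1=\cdots=M_n$, then the sum vanishes with probability of order $n^{-\frac12}$.
\item \emph{The radius.} If $M_0=0$ and the $M_i$ are the projections onto mutually orthogonal $r$-dimensional subspaces, then the sum always has norm $1$. So the $t$ in the conclusion cannot be multiplied by any constant greater than $1$.
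\item \emph{The index.} Let $s=\sum_i\varepsilon_i$, and take the direct sum of $k-1$ copies of
$$\begin{pmatrix}0&s\\ s&\lambda\end{pmatrix},$$
a two-dimensional form of Nie's example. The coefficient matrices are orthogonal of size $r=2(k-1)$, while $\sigma_k\le s^2/\lambda$ for every $\lambda>0$. So the condition $r>2(k-1)$ is necessary when $t>0$, and it would be necessary for Gaussian coefficients too. By Theorem \ref{main-3} below, it cannot be relaxed when $t=0$ either.
\end{enumerate}
We do not know whether the factor $\frac{r}{r-2(k-1)}$ is needed.

Let us compare Theorem \ref{main-1} with earlier methods. Flipping one sign gives the bound $\frac12$. For $k\ge2$ the set $\{\sigma_k\le t\}$ is in general neither convex nor bounded, so Kleitman's argument, which uses a supporting functional, does not apply. The geometric Littlewood--Offord theorems of Fox, Kwan and Spink \cite{FKS} and of Grebennikov and Kwan \cite{GK} treat algebraic sets, with constants that depend on the dimension and on the set. Scalar polynomial inequalities \cite{Greb,MNV} can be applied to minors, but their constants then grow with $k$. Finally, the $M_i$ may live on arbitrarily different scales in different directions, which obstructs a Gaussian approximation.

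As in the scalar inequality of Kolmogorov and Rogozin \cite{Rogozin}, the signs can be replaced by arbitrary independent summands.

\begin{theorem}\label{main-2}
Let $t\ge0$, and let $k,r$ be positive integers with $r>2(k-1)$. Let $X_1,\ldots,X_n$ be independent random matrices of the same size, and put
$$\beta_i:=\P\left(\sigma_r\left(X_i-X_i'\right)>2t\right),$$
where $X_i'$ is an independent copy of $X_i$. Then every deterministic $M_0$ satisfies
$$\P\left(\sigma_k\left(M_0+\sum_{i=1}^nX_i\right)\le t\right)\le\frac{r}{r-2(k-1)}\cdot\frac{46}{\sqrt{\beta_1+\cdots+\beta_n}}.$$
\end{theorem}

The two inequalities for sums in \cite{Nie} reach the minimum singular value. They require either positive semidefinite summands or Gaussian multipliers, and a number of summands at least proportional to the dimension. Theorem \ref{main-2} stops at the middle index and has none of these requirements, so the results are complementary.

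\subsection{Rank of matrix with discrete coefficients}

The third example above uses a very large $M_0$ to make singular values small, and it does not make them zero. For the exact rank, the critical fraction turns out to depend on the law of the coefficients, but only through the size of its support.

\begin{theorem}\label{main-3}
Let $q\ge2$, let $a_1,\ldots,a_q$ be distinct complex numbers, and let $\xi_1,\ldots,\xi_n$ be independent random variables.
\begin{enumerate}
\item[(1)] Suppose that $\P(\xi_i=a_j)\ge p>0$ for all $i$ and $j$. If $M_1,\ldots,M_n$ have rank at least $r\ge1$, then for every $M_0$ and every $\eta>0$,
$$\P\left(\rank\left(M_0+\sum_{i=1}^n\xi_iM_i\right)\le\left(1-\frac1q-\eta\right)r\right)\le\frac{4}{p^2\eta\sqrt n}.$$
\item[(2)] Suppose that every $\xi_i$ takes its values in $\{a_1,\ldots,a_q\}$, and let $r=q^n$. Then there are $r\times r$ unitary matrices $M_1,\ldots,M_n$ and a matrix $M_0$ such that, with probability one,
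$$\rank\left(M_0+\sum_{i=1}^n\xi_iM_i\right)\le\left(1-\frac1q\right)r.$$
\end{enumerate}
\end{theorem}

The matrices in the second part come from generalized Clifford algebras, by a construction familiar from the theory of matrix factorizations \cite{BH}.

\subsection{Singular values of matrix with polynomial entries}

The polynomial Littlewood--Offord problem goes back to the work of Costello, Tao and Vu \cite{CTV} on random symmetric matrices. It concerns a polynomial of degree $d$ in random signs which contains $n$ monomials of degree $d$ on disjoint sets of variables. Meka, Nguyen and Vu \cite{MNV} bounded its concentration probability by $n^{-\frac12+o(1)}$, and Grebennikov \cite{Greb} recently obtained the optimal bound $O_d\left(n^{-\frac12}\right)$. We prove the same bound for singular values.

\begin{theorem}\label{main-4}
Let $t\ge0$, and let $d,k,r$ be positive integers with $r>2^d(k-1)$. Let
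$$M=\sum_{|S|\le d}M_S\prod_{j\in S}\varepsilon_j$$
be a polynomial in finitely many signs with matrix coefficients. Suppose that there are pairwise disjoint sets $S_1,\ldots,S_n$ of size $d$ with $\sigma_r(M_{S_i})>t$ for every $i$. Then
$$\P\left(\sigma_k(M)\le t\right)\le\frac{r}{r-2^d(k-1)}\cdot\frac{4d\cdot8^d}{\sqrt n}.$$
For every $d$ and $n$ there is an example with $r=2^d(k-1)$ and unitary $M_{S_i}$, in which $\sigma_k(M)$ is always zero.
\end{theorem}

Theorem \ref{main-1} is the case $d=1$.

\subsection{Average sensitivity of the inertia}

The average sensitivity of a function on $\{-1,1\}^n$ is the expected total change of its value when the coordinates are flipped one at a time. Gotsman and Linial \cite{GL} asked how large it can be for the sign of a polynomial. Kane \cite{Kane} determined the exponent of $n$, and the order of magnitude was settled in 2026.

\begin{GL}\cite{OpenAI}
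For every real polynomial $f$ of degree at most $d$ on $\{-1,1\}^n$, the indicator function of $\{f\ge0\}$ has average sensitivity at most $8d\sqrt n$.
\end{GL}

The matrix counterpart of the sign is the inertia. For a self-adjoint matrix $H$, let $\nu(H)$ be its number of positive eigenvalues, counted with multiplicity.

\begin{definition}\label{def-degree}
Let $x=(x_1,\ldots,x_n)$ have independent coordinates with values in arbitrary measurable spaces. A matrix-valued function of $x$ has \emph{degree at most $d$} if it is a finite sum of measurable functions, each depending on at most $d$ coordinates. We write $x^{(i)}$ for the result of replacing $x_i$ in $x$ by an independent copy.
\end{definition}

\begin{theorem}\label{main-5}
Let $d\ge1$, and let $H(x)$ be an $m\times m$ self-adjoint matrix of degree at most $d$. Then
$$\sum_{i=1}^n\E\left|\nu\left(H(x)\right)-\nu\left(H\left(x^{(i)}\right)\right)\right|\le4dm\sqrt n.$$
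\end{theorem}

For $d\le\sqrt n$ this is optimal up to the constant. To see it, take $H=fI$, where $f$ is a polynomial in $\sum_i\varepsilon_i$ with $d$ sign changes between central levels of the cube. The scalar inequality, applied to the leading principal minors, gives only $O\left(dm^2\sqrt n\right)$. Removing the extra factor $m$ is what makes Theorems \ref{main-1}--\ref{main-4} dimension-free.

Peres \cite{Peres} proved that weighted majority functions are uniformly stable under noise. Theorem \ref{main-5} extends this to the spectral distribution of every sum of independent self-adjoint matrices.

\begin{corollary}\label{cor-noise}
Let $S$ be a finite sum of independent $m\times m$ self-adjoint random matrices. Let $S'$ be obtained by resampling each summand independently with probability $\delta\in(0,1]$. Then for every real $t$,
$$\E\left|\nu(S-tI)-\nu(S'-tI)\right|\le6m\sqrt\delta.$$
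\end{corollary}

The proof of Theorem \ref{main-5} grades a function space by a weighted degree. The resulting degree operator almost commutes with the coordinates, and it almost anticommutes with the sign of $H$ multiplied by the parity. As far as we know, this scheme originates in the scalar proof \cite{OpenAI}, and we claim no originality for it; Lemmas \ref{lemma-comm} and \ref{lemma-anti} are its matrix forms. For $m>1$ it leaves a gap, because the anticommutator controls only a part of each diagonal block of the degree operator. On the other hand, the weight is no longer unique. We close the gap in Lemma \ref{lemma-balance} by choosing the weight to nearly minimize a sum of log-determinants, in the spirit of Kempf and Ness \cite{KN}.

That sensitivity bounds imply anti-concentration is known for scalars \cite{Greb,MNV}. Applied directly, this would give bounds that depend on the ambient dimension. In Section \ref{sec-LO} we avoid the loss by using a different $r$-dimensional compression for each coordinate.

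\section{Proof of Theorem \ref{main-5}}

Let $\Omega=\{-1,1\}^n$, with the Hamming distance $\dist$. We write $\norm{\cdot}$ for the operator norm and $\hs{\cdot}$ for the Hilbert--Schmidt norm. The main work is the following statement on the cube, where the sum is over ordered pairs.

\begin{theorem}\label{thm-cube}
Let $d\ge1$, and let $H$ be a polynomial of degree at most $d$ on $\Omega$ whose values are $m\times m$ self-adjoint matrices. Then
$$\sum_{\dist(x,y)=1}\left|\nu(H(x))-\nu(H(y))\right|\le4dm2^n\sqrt n.$$
\end{theorem}

Subtracting a sufficiently small positive multiple of the identity from $H$ changes no $\nu(H(x))$, and makes every $H(x)$ invertible. We assume that this has been done. Put $\nu_x=\nu(H(x))$, and let $F_x$ be the diagonal matrix with $\nu_x$ entries $1$ followed by $m-\nu_x$ entries $-1$.

We work in the space of functions $\Omega\to\mathbb{C}^m$ with the inner product $\sum_xu(x)^*v(x)$. Its dimension is $N:=m2^n$. An operator $A$ on this space is an array of $m\times m$ blocks $A_{xy}$, and a family of $m\times m$ matrices indexed by $\Omega$ is identified with a block diagonal operator. Let $\mathcal{P}_j$ be the subspace of polynomials of degree at most $j$. We use the block diagonal operators
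$$Z_i:=\left(x_iI\right)_{x\in\Omega},\qquad J:=\left(\chi(x)F_x\right)_{x\in\Omega},\qquad\mbox{where }\chi(x):=x_1\cdots x_n.$$
They are self-adjoint and unitary.

\begin{definition}\label{def-L}
Let $\mathcal{G}$ be the set of block diagonal operators $G=(G_x)_{x\in\Omega}$ with
$$G_x^*F_xG_x=H(x)\quad\mbox{for every }x\in\Omega.$$
For $G\in\mathcal{G}$, let $\Pi_{\le j}$ be the orthogonal projection onto $G\mathcal{P}_j$, with $\Pi_{\le-1}=0$, and let $\Pi_j=\Pi_{\le j}-\Pi_{\le j-1}$. The \emph{degree operator} of $G$ is
$$L:=\sum_{j=0}^n\left(j-\frac n2\right)\Pi_j.$$
\end{definition}

The set $\mathcal{G}$ is closed, and it is nonempty by the spectral theorem. Each $G\in\mathcal{G}$ is invertible, since $|\det G_x|^2=|\det H(x)|$. Hence the $\Pi_j$ are mutually orthogonal projections of rank $m\binom nj$ which sum to the identity. In particular, $\hs{L}^2=\frac{nN}4$. For $0\le s\le n$, we put
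$$\alpha_s:=\sum_{\dist(x,y)=s}\hs{L_{xy}}^2.$$

Our first lemma says that if the diagonal blocks of $L$ are small, then $2L_{xy}$ is nearly unitary on most edges.

\begin{lemma}\label{lemma-comm}
For every $G\in\mathcal{G}$, we have $\norm{2L_{xy}}\le1$ whenever $x\ne y$, and
$$nN-4\alpha_1\le8\alpha_0.$$
\end{lemma}
\begin{proof}
The operator $Z_i$ commutes with $G$ and maps $\mathcal{P}_j$ into $\mathcal{P}_{j+1}$. Thus $\Pi_aZ_i\Pi_b=0$ for $a\ge b+2$, and by taking adjoints also for $b\ge a+2$. With the unitary operator $T=\sum_j\mathrm{i}^j\Pi_j$, where $\mathrm{i}=\sqrt{-1}$, we get
$$LZ_i-Z_iL=\sum_{|a-b|\le1}(a-b)\Pi_aZ_i\Pi_b=\frac1{2\mathrm{i}}\left(TZ_iT^*-T^*Z_iT\right).$$
So $\norm{LZ_i-Z_iL}\le1$. The $(x,y)$ block of this commutator is $(y_i-x_i)L_{xy}$, which gives the first assertion. We also have
$$4\sum_{s=0}^ns\alpha_s=\sum_{i=1}^n\hs{LZ_i-Z_iL}^2\le nN=4\sum_{s=0}^n\alpha_s.$$
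It follows that $\sum_{s\ge2}\alpha_s\le\sum_{s\ge2}(s-1)\alpha_s\le\alpha_0$, and so
$$nN-4\alpha_1=4\alpha_0+4\sum_{s\ge2}\alpha_s\le8\alpha_0.\qedhere$$
\end{proof}

The degree of $H$ enters only through the next lemma.

\begin{lemma}\label{lemma-anti}
For every $G\in\mathcal{G}$, we have $\hs{LJ+JL}^2\le2dN\sqrt n$.
\end{lemma}
\begin{proof}
For $u\in\mathcal{P}_a$ and $v\in\mathcal{P}_b$, the inner product of $Gu$ and $JGv$ equals
$$\sum_{x\in\Omega}\chi(x)\,u(x)^*H(x)v(x).$$
It vanishes if $a+b+d<n$, because $\chi$ is orthogonal to all polynomials of degree less than $n$. Thus $\Pi_aJ\Pi_b=0$ for $a+b<n-d$.

Since $J$ is unitary, the numbers $\frac1N\hs{\Pi_aJ\Pi_b}^2$ define the joint law of two random variables $A$ and $B$, both binomial with parameters $n$ and $\frac12$. Put $U=A-\frac n2$ and $V=\frac n2-B$. Then $U$ and $V$ have the same law, $U-V\ge-d$ almost surely, and
$$\hs{LJ+JL}^2=\sum_{a,b}(a+b-n)^2\hs{\Pi_aJ\Pi_b}^2=N\cdot\E(U-V)^2.$$

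Let $\phi(z)=z|z|$. For $z\ge z'$, we have $\phi(z)-\phi(z')=2\int_{z'}^z|w|\,dw\ge\frac12(z-z')^2$. Applying this with $z=U+\frac d2$ and $z'=V-\frac d2$, we obtain
\begin{align*}
\E(U-V)^2+d^2&=\E(U-V+d)^2\\
&\le2\,\E\left(\phi\left(U+\tfrac d2\right)-\phi\left(V-\tfrac d2\right)\right)\\
&=2\,\E\left(\phi\left(U+\tfrac d2\right)-\phi\left(U-\tfrac d2\right)\right)\\
&=4\,\E\int_{-d/2}^{d/2}|U+w|\,dw\\
&\le4d\cdot\E|U|+d^2.
\end{align*}
The lemma follows from $\E|U|\le\frac12\sqrt n$.
\end{proof}

The diagonal blocks of $LJ+JL$ are $\chi(x)\left(L_{xx}F_x+F_xL_{xx}\right)$. They give no information on
\begin{equation}\label{def-K}
K_x:=\frac12\left(L_{xx}-F_xL_{xx}F_x\right),
\end{equation}
the orthogonal projection of $L_{xx}$ onto the matrices that anticommute with $F_x$. This component is absent when $m=1$. We now make it negligible by the choice of $G$.

\begin{lemma}\label{lemma-balance}
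For every $\delta>0$, there exists $G\in\mathcal{G}$ such that the block diagonal operator $K=(K_x)_{x\in\Omega}$ defined by (\ref{def-K}) satisfies $\hs{K}\le\delta$.
\end{lemma}
\begin{proof}
Let $W_j$ be a matrix whose columns form an orthonormal basis of $\mathcal{P}_j$. Define a continuous function on $\mathcal{G}$ by
$$\Psi(G):=\sum_{j=0}^{n-1}\log\det\left(W_j^*G^*GW_j\right).$$

We first show that $\Psi$ is bounded below. For a positive definite $A$ and a unit vector $w$, Jensen's inequality gives $\log(w^*Aw)\ge w^*(\log A)w$. Take $w=W_je$, and sum over an orthonormal basis of eigenvectors $e$ of $W_j^*AW_j$. This yields
$$\log\det\left(W_j^*AW_j\right)\ge\Tr{W_jW_j^*\log A}.$$
Expanding the projection $W_jW_j^*$ in monomials shows that all its diagonal blocks equal $\theta_jI$, where $\theta_j=2^{-n}\sum_{a\le j}\binom na$. As $\log(G^*G)$ is block diagonal, we get
$$\log\det\left(W_j^*G^*GW_j\right)\ge\theta_j\sum_{x\in\Omega}\log\det\left(G_x^*G_x\right)=\theta_j\sum_{x\in\Omega}\log|\det H(x)|.$$
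The right-hand side does not depend on $G$.

Consequently, the function
$$\Psi_\delta(G):=\Psi(G)+\delta\log\Tr{GG^*}$$
tends to infinity with $\norm{G}$, and it attains its minimum on the closed set $\mathcal{G}$. Let $G$ be a minimizer, and let $L$ and $K$ be the associated operators.

Each $K_x$ is self-adjoint and anticommutes with $F_x$. Hence $\Tr{K}=0$, and $e^{sK_x}F_xe^{sK_x}=F_x$ for every real $s$. In particular, the curve $e^{sK}G$ stays in $\mathcal{G}$. We have
$$\Pi_{\le j}=GW_j\left(W_j^*G^*GW_j\right)^{-1}W_j^*G^*,\qquad\sum_{j=0}^{n-1}\Pi_{\le j}=\frac n2I-L,$$
and therefore
$$\left.\frac d{ds}\right|_{s=0}\Psi\left(e^{sK}G\right)=2\sum_{j=0}^{n-1}\Tr{K\Pi_{\le j}}=-2\sum_{x\in\Omega}\Tr{K_xL_{xx}}=-2\hs{K}^2.$$
The derivative of $\Psi_\delta$ along the curve vanishes at $s=0$. So
$$\hs{K}^2=\delta\,\frac{\Tr{KGG^*}}{\Tr{GG^*}}\le\delta\norm{K}\le\delta\hs{K}.\qedhere$$
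\end{proof}

The last lemma says that a nearly unitary matrix cannot nearly intertwine two signs of different inertia.

\begin{lemma}\label{lemma-edge}
For all $x,y\in\Omega$ and every $m\times m$ matrix $T$ with $\norm{T}\le1$, we have
$$|\nu_x-\nu_y|\le m-\hs{T}^2+\frac14\hs{F_xT-TF_y}^2.$$
\end{lemma}
\begin{proof}
Split $T$ into blocks $T_{++},T_{+-},T_{-+},T_{--}$, with rows grouped by the signs in $F_x$ and columns by the signs in $F_y$. Then
$$\frac14\hs{F_xT-TF_y}^2=\hs{T_{+-}}^2+\hs{T_{-+}}^2.$$
The squared Hilbert--Schmidt norm of a contraction is at most its rank, so
$$\hs{T_{++}}^2+\hs{T_{--}}^2\le\min\{\nu_x,\nu_y\}+\min\{m-\nu_x,m-\nu_y\}=m-|\nu_x-\nu_y|.$$
Adding the two displays proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-cube}]
Fix $\delta>0$, and take $G$ from Lemma \ref{lemma-balance}. For $s=0,1$, put
$$\gamma_s:=\sum_{\dist(x,y)=s}\hs{(LJ+JL)_{xy}}^2.$$
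By Lemma \ref{lemma-anti}, we have $\gamma_0+\gamma_1\le2dN\sqrt n$. Decomposing each $L_{xx}$ into the parts that commute and anticommute with $F_x$, we get
$$\alpha_0=\frac14\sum_{x\in\Omega}\hs{L_{xx}F_x+F_xL_{xx}}^2+\hs{K}^2\le\frac{\gamma_0}4+\delta^2.$$

If $\dist(x,y)=1$, then $\chi(y)=-\chi(x)$, so
$$(LJ+JL)_{xy}=\chi(x)\left(F_xL_{xy}-L_{xy}F_y\right).$$
By Lemma \ref{lemma-comm}, we may apply Lemma \ref{lemma-edge} with $T=2L_{xy}$. Summing over the $n2^n$ ordered pairs and using Lemma \ref{lemma-comm} again, we obtain
\begin{align*}
\sum_{\dist(x,y)=1}|\nu_x-\nu_y|&\le nN-4\alpha_1+\gamma_1\\
&\le8\alpha_0+\gamma_1\\
&\le2\gamma_0+\gamma_1+8\delta^2\\
&\le4dN\sqrt n+8\delta^2.
\end{align*}
The left-hand side does not depend on $G$, so we can let $\delta$ tend to zero.
\end{proof}

It remains to pass to general product measures.

\begin{proof}[Proof of Theorem \ref{main-5}]
Let $y^{1}$ and $y^{-1}$ be independent copies of $x$. For $z\in\Omega$, put $y^z=\left(y_1^{z_1},\ldots,y_n^{z_n}\right)$. Conditionally on the two copies, $z\mapsto H(y^z)$ is a sum of functions of at most $d$ signs each, hence a polynomial of degree at most $d$. If $z'$ differs from $z$ exactly in the $i$-th coordinate, then $\left(y^z,y^{z'}\right)$ has the law of $\left(x,x^{(i)}\right)$. We apply Theorem \ref{thm-cube} conditionally, take expectations, and divide by $2^n$.
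\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-noise}]
We use the random partition of \cite{Peres}. Let $B=\left\lfloor\frac1\delta\right\rfloor\ge\frac1{2\delta}$. Give each summand an independent label in $\{0,1,\ldots,B\}$, where each nonzero label has probability $\delta$. Conditionally on the labels and on the summands labelled $0$, the matrix $S-tI$ has degree at most $1$ in the $B$ remaining groups of summands. After averaging over the conditioning, resampling any one of these groups produces a pair with the law of $(S,S')$. By Theorem \ref{main-5},
$$B\cdot\E\left|\nu(S-tI)-\nu(S'-tI)\right|\le4m\sqrt B,$$
and $4/\sqrt B\le6\sqrt\delta$.
\end{proof}

\section{Proofs of Theorem \ref{main-1} and Theorem \ref{main-2}}\label{sec-LO}

\subsection{From one coordinate to many}

Let $x=(x_1,\ldots,x_n)$ be as in Definition \ref{def-degree}. Let $\E_i$ be the conditional expectation given all coordinates except $x_i$, and let $\Delta_i=I-\E_i$. We need the product-space form of the standard bound on the variance of a divergence.

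\begin{lemma}\label{lemma-div}
Bounded real functions $f_1,\ldots,f_n$ of $x$ satisfy
$$\E\left(\sum_{i=1}^n\Delta_if_i\right)^2\le\frac12\sum_{i,j=1}^n\E\left(f_i(x)-f_i\left(x^{(j)}\right)\right)^2.$$
\end{lemma}
\begin{proof}
The $\Delta_i$ are commuting orthogonal projections on $L^2$. Hence
$$\E\left(\Delta_if_i\cdot\Delta_jf_j\right)=\E\left(\Delta_jf_i\cdot\Delta_if_j\right)\le\frac12\E\left(\Delta_jf_i\right)^2+\frac12\E\left(\Delta_if_j\right)^2.$$
We sum over $i$ and $j$, and use $\E(\Delta_jf)^2=\frac12\E\left(f(x)-f\left(x^{(j)}\right)\right)^2$.
\end{proof}

All our Littlewood--Offord bounds are instances of the following lemma.

\begin{lemma}\label{lemma-master}
Let $t\ge0$, $\beta>0$, $d\ge1$ and $1\le k\le l\le r$. Let $M=M(x)$ be a matrix of degree at most $d$. Suppose that for each $i=1,\ldots,n$ there is a deterministic matrix $V_i$ with $r$ orthonormal columns such that, almost surely,
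$$\P\left(\sigma_l(MV_i)>t\;\middle|\;x_j,\ j\ne i\right)\ge\beta.$$
Then
$$\P\left(\sigma_k(M)\le t\right)\le\frac{4dr}{\beta^2(l-k+1)\sqrt n}.$$
\end{lemma}
\begin{proof}
The number of singular values of $MV_i$ greater than $t$ is
$$N_i(x):=\nu\left(V_i^*M^*MV_i-t^2I\right).$$
The matrix on the right has size $r\times r$ and degree at most $2d$. By Theorem \ref{main-5},
\begin{equation}\label{eq-Ni}
\sum_{j=1}^n\E\left|N_i(x)-N_i\left(x^{(j)}\right)\right|\le8dr\sqrt n.
\end{equation}
Define
$$f_i:=\min\left\{1,\max\left\{0,\frac{l-N_i}{l-k+1}\right\}\right\}.$$
Then $0\le f_i\le1$, and $f_i=0$ when $\sigma_l(MV_i)>t$. So $\E_if_i\le1-\beta$ by the hypothesis.

If $\sigma_k(M)\le t$, then $\sigma_k(MV_i)\le t$ for every $i$. In that case $N_i\le k-1$ and $f_i=1$ for every $i$, so $\sum_i\Delta_if_i\ge\beta n$. By Markov's inequality, Lemma \ref{lemma-div} and (\ref{eq-Ni}),
\begin{align*}
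\beta^2n^2\cdot\P\left(\sigma_k(M)\le t\right)&\le\frac12\sum_{i,j=1}^n\E\left(f_i(x)-f_i\left(x^{(j)}\right)\right)^2\\
&\le\frac12\sum_{i,j=1}^n\E\left|f_i(x)-f_i\left(x^{(j)}\right)\right|\\
&\le\frac1{2(l-k+1)}\sum_{i,j=1}^n\E\left|N_i(x)-N_i\left(x^{(j)}\right)\right|\\
&\le\frac{4dr\,n\sqrt n}{l-k+1}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{main-1}}

Let $M=M_0+\sum_i\varepsilon_iM_i$ and $l=\left\lceil\frac r2\right\rceil$. Then $2l-1\le r$, and
$$l-k+1\ge\frac{r-2(k-1)}2>0.$$
Let the columns of $V_i$ be right-singular vectors for the $r$ greatest singular values of $M_i$, so that $\sigma_r(M_iV_i)>t$.

Fix all signs except $\varepsilon_i$, and let $M_+$ and $M_-$ be the two possible values of $M$. By Weyl's inequality,
$$\sigma_l(M_+V_i)+\sigma_l(M_-V_i)\ge\sigma_{2l-1}(2M_iV_i)>2t.$$
So at least one of the two terms on the left exceeds $t$. Lemma \ref{lemma-master} applies with $d=1$ and $\beta=\frac12$, and gives the bound in Theorem \ref{main-1}.\qed

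\subsection{Proof of Theorem \ref{main-2}}

Take the $X_i$, the $X_i'$ and the signs $\varepsilon_i$ to be mutually independent. Then $\sum_iX_i$ has the same law as
$$\sum_{i=1}^n\frac{X_i+X_i'}2+\sum_{i=1}^n\varepsilon_i\frac{X_i-X_i'}2.$$
Let $\mathcal{I}$ be the random set of indices with $\sigma_r(X_i-X_i')>2t$, and let $c=\frac{32r}{r-2(k-1)}$. We condition on all $X_i$ and $X_i'$, and on the signs outside $\mathcal{I}$. By Theorem \ref{main-1}, the conditional probability of the event in question is at most
$$\min\left\{1,\frac c{\sqrt{|\mathcal{I}|}}\right\}\le\frac{\sqrt2\,c}{\sqrt{|\mathcal{I}|+1}}.$$
The indices belong to $\mathcal{I}$ independently, with probabilities $\beta_i$. Hence
$$\E\frac1{|\mathcal{I}|+1}=\int_0^1\prod_{i=1}^n\left(1-\beta_is\right)ds\le\frac1{\beta_1+\cdots+\beta_n}.$$
Theorem \ref{main-2} follows from the Cauchy--Schwarz inequality and $32\sqrt2<46$.\qed

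\section{Proofs of Theorem \ref{main-3} and Theorem \ref{main-4}}

\subsection{Proof of Theorem \ref{main-3}}

For part (1), we may assume that $\eta\le1-\frac1q$. Let $M=M_0+\sum_i\xi_iM_i$, and put
$$l=\left\lceil\left(1-\frac1q\right)r\right\rceil,\qquad k=\left\lfloor\left(1-\frac1q-\eta\right)r\right\rfloor+1.$$
Then $l-k+1\ge\eta r$, and the event to be bounded is $\sigma_k(M)=0$.

Choose $V_i$ with $r$ orthonormal columns such that $M_iV_i$ has a left inverse $T_i$. Fix all coefficients except $\xi_i$, and write $MV_i=B+\xi_iM_iV_i$. The kernel of $B+a_jM_iV_i$ lies in the kernel of $T_iB+a_jI$. Eigenspaces for distinct eigenvalues are linearly independent, so one of these $q$ kernels has dimension at most $\frac rq$. Thus $\sigma_l(MV_i)>0$ with conditional probability at least $p$. Lemma \ref{lemma-master}, with $t=0$, $d=1$ and $\beta=p$, proves part (1).

For part (2), let $\omega=e^{2\pi\mathrm{i}/q}$, and let $e_1,\ldots,e_q$ be the standard basis of $\mathbb{C}^q$, with indices modulo $q$. For $s\in\mathbb{C}$, define $q\times q$ matrices by
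$$De_j=\omega^je_j,\qquad C(s)e_j=(s-a_j)e_{j+1}.$$
They satisfy
$$DC(s)=\omega C(s)D,\qquad D^q=I,\qquad C(s)^q=\prod_{j=1}^q(s-a_j)\cdot I.$$
Put
$$\Gamma_i:=D^{\otimes(i-1)}\otimes C(\xi_i)\otimes I^{\otimes(n-i)},\qquad\Gamma:=\Gamma_1+\cdots+\Gamma_n.$$
Then $\Gamma=M_0+\sum_i\xi_iM_i$, where $M_0$ is deterministic and each $M_i$ is a tensor product of copies of $D$, a cyclic shift and identity matrices. In particular, $M_i$ is unitary.

For $i<j$, we have $\Gamma_j\Gamma_i=\omega\Gamma_i\Gamma_j$. If $BA=\omega AB$, then $(A+B)^q=A^q+B^q$, because the intermediate Gaussian binomial coefficients vanish at a primitive $q$-th root of unity \cite{Potter}. Applying this with $A=\Gamma_1+\cdots+\Gamma_{j-1}$ and $B=\Gamma_j$ for $j=2,\ldots,n$, we get
$$\Gamma^q=\sum_{i=1}^n\Gamma_i^q=\sum_{i=1}^n\prod_{j=1}^q(\xi_i-a_j)\cdot I=0.$$
Hence $r=\dim\ker\Gamma^q\le q\dim\ker\Gamma$, which proves part (2).\qed

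\subsection{Proof of Theorem \ref{main-4}}

We condition on the signs outside $S_1\cup\cdots\cup S_n$, and regard $x_i:=(\varepsilon_j)_{j\in S_i}$ as a single coordinate. Then $M$ has degree at most $d$ in $(x_1,\ldots,x_n)$. Let $l=\left\lceil2^{-d}r\right\rceil$, so that
$$2^d(l-1)+1\le r,\qquad l-k+1\ge2^{-d}\left(r-2^d(k-1)\right)>0.$$
Choose $V_i$ with $r$ orthonormal columns such that $\sigma_r(M_{S_i}V_i)>t$.

Fix all coordinates except $x_i$, and let $M[z]$ be the value of $M$ at $x_i=z$. The only set of size at most $d$ that contains $S_i$ is $S_i$ itself. Therefore
$$M_{S_i}=2^{-d}\sum_{z\in\{-1,1\}^{S_i}}\left(\prod_{j\in S_i}z_j\right)M[z].$$
By Weyl's inequality,
$$t<\sigma_{2^d(l-1)+1}\left(M_{S_i}V_i\right)\le2^{-d}\sum_z\sigma_l\left(M[z]V_i\right),$$
so $\sigma_l(M[z]V_i)>t$ for at least one $z$. Lemma \ref{lemma-master} with $\beta=2^{-d}$ gives the stated bound.

For the example, take the matrix $\Gamma$ of the previous subsection with $q=2$ and $\{a_1,a_2\}=\{-1,1\}$. Let $M$ be the tensor product of $d$ copies of $\Gamma$, in $d$ disjoint groups of $n$ signs. It is a polynomial of degree $d$ whose values have size $r=2^{nd}$ and rank at most $2^{-d}r$. If $S_i$ consists of the $i$-th sign of every group, then $M_{S_i}=M_i^{\otimes d}$ is unitary. With $k=2^{-d}r+1$, we always have $\sigma_k(M)=0$.\qed

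\end{document}
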